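\documentclass[12pt,a4paper,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{zdef}{Definition}[section]
\newtheorem{zalg}[zdef]{Algorithm}
\newtheorem{zthm}[zdef]{Theorem}
\newtheorem{zprop}[zdef]{Proposition}
\newtheorem{zlem}[zdef]{Lemma}
\newcommand{\R}{\boldsymbol R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Generic Convergence of String-Averaging Expectation-Maximization
without Strict Convexity or Summability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the String-Averaging Expectation-Maximization (SAEM) algorithm for
maximum likelihood estimation in emission tomography. Its original convergence
theorem requires a strictly convex objective and square-summable stepsizes. We
show that generically both requirements can be dropped at once. The whole
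sequence of iterates converges for every nonincreasing, nonsummable stepsize
sequence with a small enough limit, constant sequences included. The limit is a
maximum likelihood image if the stepsizes tend to zero, however slowly. This
holds for all data, all disjoint strings and almost every system matrix with a
prescribed zero pattern. For one string, that is, for the Row-Action Maximum
Likelihood Algorithm (RAMLA) and its block version, it holds for every matrix and
all data, with almost every diagonal scaling. The latter result extends to
arbitrary strings of rows when each row step is taken in two parts of generic
lengths.
\end{abstract}

\section{Introduction}

Variants of the Expectation-Maximization (EM) algorithm that visit the data a few
equations at a time are standard tools in Emission Tomography (ET). RAMLA
\cite{bd} runs through the equations sequentially. The SAEM algorithm of Helou
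et al.\ \cite{saem} runs through several strings of equations, all starting from
the same point, and averages the end-points. The main theorem of \cite{saem}
asserts that SAEM converges to the Maximum Likelihood (ML) image if the objective
is strictly convex and the stepsizes are small, with $\sum\lambda_k=\infty$ and
$\sum\lambda_k^2<\infty$.

Strict convexity fails whenever there are more pixels than detectors with a
nonzero count. Square summability excludes constant stepsizes and the rules
$\lambda_k\sim k^{-\gamma}$ with $\gamma\le1/2$. For vanishing stepsizes,
standard arguments remove either one of these hypotheses if the other is kept.
Removing both is harder. Each cycle commits an error of order $\lambda_k^2$, part
of which points along the set of ML images. The objective exerts no restoring
force in those directions, and the errors now have an infinite sum.

In this article we prove that the iterates nevertheless converge outside a null
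set of parameters, and that no weaker summability condition is needed in place of
the old one. For RAMLA the exceptional parameters can be confined to the diagonal
scaling, which the user chooses. Thus, on \emph{every} emission problem, an
arbitrarily small random perturbation of the scaling makes RAMLA converge, with
probability one, to an ML image for all nonincreasing stepsizes that preserve
positivity and satisfy $\lambda_k\to0$ and $\sum\lambda_k=\infty$. With a small
constant stepsize it converges to a limit cycle. Theorem~\ref{thm:main} gives the
full statement, for any number of strings.

Section~\ref{sec:related} describes the problem and earlier work, and
Section~\ref{sec:alg} defines the algorithm. The convergence theory is developed
in Section~\ref{sec:theory}. Section~\ref{sec:ex} contains examples and
Section~\ref{sec:concl} discusses what remains open.

\section{Maximum likelihood in ET: the problem and related works}
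\label{sec:related}

Let $A\in\R_+^{m\times n}$ have rows $a^i=(a^i_j)_{j=1}^n$ and no zero row or
column, and let $b\in\R^m_+$ be nonzero. Given weights $\omega_i>0$, we minimize
\begin{equation}\label{eq:L}
 \tilde L(x):=\sum_{i=1}^m\omega_i\Bigl(b_i\log\frac{b_i}{\ip{a^i}{x}}
 +\ip{a^i}{x}-b_i\Bigr),\qquad x\in\R^n_+ .
\end{equation}
Equal weights give the Poisson model of \cite{sv}. Put $I_+:=\{i: b_i>0\}$ and
let $A_+$ consist of the rows in $I_+$. The objective is finite on
\[
 \Omega:=\{x\ge0:\ \ip{a^i}{x}>0\text{ for }i\in I_+\},
\]
and it is strictly convex exactly when $A_+$ has full column rank. It is coercive,
and is the sum of a linear function and a strictly convex function of $A_+x$.
Hence $y^*:=A_+x^*$ and $q^*:=\nabla\tilde L(x^*)\ge0$ are the same for all
minimizers $x^*$. The minimizers, which we call ML images, form the nonempty
polytope
\begin{equation}\label{eq:Xstar}
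 X^*=\{x\ge0:\ A_+x=y^*,\ \ip{q^*}{x}=0\}.
\end{equation}

The classical EM algorithm converges whether or not $X^*$ is a single point
\cite{ct,vsk}. For its relaxed incremental versions, the analyses in
\cite{bd,af,hd,saem,guo} work with a strictly convex objective, and those in
\cite{af,hd,saem,guo} also use square-summable stepsizes. Byrne \cite{byrne93}
showed that the ML image is unique for inconsistent data under a full-rank
property of the submatrices of $A$. Sparse matrices do not in general have that
property.

With fixed stepsizes and inconsistent data, ordered-subsets methods \cite{hl} are
observed to approach limit cycles. Byrne has pointed out the lack of a proof for
the multiplicative methods \cite{byrne97,byrne05}. For Kaczmarz's method the
cycles exist and approach a weighted least-squares solution as the relaxation
tends to zero \cite{ceg}. There the iterates never leave
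$x^0+\operatorname{range}A^T$, and RAMLA has no such invariant subspace, even in
logarithmic coordinates.

More recent results on the convergence of iterates use the Kurdyka--{\L}ojasiewicz
inequality. They cover Euclidean random reshuffling with suitably decaying
stepsizes \cite{lmq}, Bregman methods with full gradients \cite{cfs}, and shuffled
mirror descent with bounded dual iterates \cite{qmz}. For the entropy kernel the
last assumption keeps all pixels away from zero. We know of no published theorem
that gives convergence of RAMLA or SAEM on inconsistent data when $X^*$ is not a
point and $\sum\lambda_k^2=\infty$.

Our proof borrows the Kullback--Leibler Lyapunov function from \cite{ct,vsk}, the
construction of saturated equilibria from population dynamics \cite{hs}, and
conformal decompositions from \cite{rock}. Following a semialgebraic branch of
equilibria as a parameter vanishes is familiar from stochastic games \cite{bk}.
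The new ingredients are the comparison inequality of
Proposition~\ref{prop:compare} and its use in Proposition~\ref{prop:generic}.

\section{The string-averaging EM algorithm}\label{sec:alg}

\subsection{Blocks, strings and split rows}

String averaging originates in \cite{ceh}. We partition the rows into blocks
$B_1,\dots,B_M$, and partition the block indices into ordered strings
$S_1,\dots,S_T$. A row that is used several times in a cycle is listed that many
times in $(A,b)$. Fix weights $w_t>0$ with $\sum_tw_t=1$ and a scaling
$p\in(0,\infty)^n$. In \eqref{eq:L} we take $\omega_i:=w_t$ when row $i$ belongs
to string $t$. The step operator of block $s$ is
\[
 (R^s_\lambda(x))_j:=x_j+\lambda\frac{x_j}{p_j}\sum_{i\in B_s}a^i_j
 \Bigl(\frac{b_i}{\ip{a^i}{x}}-1\Bigr),
\]
where the quotient is zero if $b_i=0$.

\begin{zalg}[SAEM]\label{alg}
Choose $x^0>0$. Given $x^k$:
\begin{enumerate}
\item[(i)] for each $t$, start at $x^k$ and apply the operators
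$R^s_{\lambda_k}$, $s\in S_t$, in order, obtaining $x^{k+1,t}$;
\item[(ii)] set $x^{k+1}:=\sum_tw_tx^{k+1,t}$.
\end{enumerate}
\end{zalg}

Single-row blocks give the algorithm of \cite{saem}, and $T=1$ gives RAMLA or
block-RAMLA. Throughout, the stepsizes satisfy
\begin{equation}\label{eq:steps}
 \lambda_k>0,\qquad
 \lambda_k\sum_{i\in B_s}a^i_j<p_j\ \text{ for all }s,j,\qquad
 \sum_k\lambda_k=\infty .
\end{equation}
The middle condition keeps all sub-iterates positive.

For single-row blocks we also consider \emph{split rows}. Given
$\theta\in(0,1)^m$, each row $(a^i,b_i)$ is replaced in its string by two
consecutive rows,
\[
 i':\ (\theta_ia^i,\theta_ib_i),\qquad
 i'':\ ((1-\theta_i)a^i,(1-\theta_i)b_i).
\]
Equivalently, the row step is executed twice, with stepsizes $\theta_i\lambda_k$
and $(1-\theta_i)\lambda_k$. This changes neither $\tilde L$ nor $\ker A_+$.

We call the collection of $A$, $b$, $p$, blocks, strings and weights a
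\emph{configuration}. Positive constants $c,C$ may change from line to line and
never depend on $\lambda$ or $k$.

\subsection{The cycle in terms of residuals}

Write $s'\prec s$ if $s'$ precedes $s$ in the same string, $s(i)$ for the block
containing row $i$, and $\circ$ for the componentwise product. For $r\in\R^m$ and
a stepsize $\lambda$, define
\begin{gather*}
 g^s_j(r):=\sum_{i\in B_s}a^i_jr_i,\qquad
 Y^s_j(r):=\prod_{s'\prec s}\Bigl(1+\frac{\lambda g^{s'}_j(r)}{p_j}\Bigr),\qquad
 Z_j(r):=\sum_tw_t\prod_{s\in S_t}\Bigl(1+\frac{\lambda g^s_j(r)}{p_j}\Bigr),\\
 G_j(r):=\frac{p_j}{\lambda}\bigl(Z_j(r)-1\bigr),\qquad
 \varphi_j(r):=\frac{p_j}{\lambda}\log Z_j(r),\qquad
 H_j(r):=\max_s|g^s_j(r)| .
\end{gather*}
A cycle that starts at $x$ applies block $s$ at the point $x\circ Y^s(r)$ and ends
at $x^+=x\circ Z(r)$. Here $r=r(x)$ is the \emph{residual vector}, determined
recursively along each string by
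\begin{equation}\label{eq:res}
 r_i=\frac{b_i}{\ip{a^i}{x\circ Y^{s(i)}(r)}}-1 .
\end{equation}

For $r$ in a bounded set and small $\lambda$, Taylor's formula gives
\begin{align}
 G_j(r)&=\sum_i\omega_ia^i_jr_i+O\bigl(\lambda H_j(r)^2\bigr),\label{eq:G}\\
 \varphi_j(r)&=\sum_i\omega_ia^i_jr_i-\frac{\lambda}{2p_j}Q(g_j(r))
 +O\bigl(\lambda^2H_j(r)^3\bigr),\label{eq:phi}
\end{align}
where $g_j=(g^s_j)_s$ and
\[
 Q(g):=\Bigl(\sum_tw_t\sum_{s\in S_t}g^s\Bigr)^2
 -2\sum_tw_t\sum_{s\in S_t}\sum_{s'\prec s}g^{s'}g^s .
\]
For $T=1$ this is $Q(g)=\sum_s(g^s)^2$.

The partial derivatives of both $G_j$ and $\varphi_j$ with respect to $g^s_j$,
$s\in S_t$, equal $w_t+O(\lambda H_j)$. So if $\Phi_j$ is either function and
$e=r-\bar r$, then
\begin{equation}\label{eq:diff}
 \Phi_j(r)-\Phi_j(\bar r)=\sum_i\omega_ia^i_je_i
 +O\bigl(\lambda(H_j(\bar r)+\|e\|)\|e\|\bigr).
\end{equation}

\section{Convergence theory}\label{sec:theory}

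We first confine the iterates to a compact set and construct equilibria of the
cycle. We then prove convergence under a regularity condition on these equilibria,
and show that the condition holds generically. The main theorem closes the
section.

\subsection{Stability and equilibria}

Let $\sigma:=\max_j\sum_ia^i_j/p_j$ and fix $0<\lambda_*\le1/(2\sigma)$.

\begin{zprop}\label{prop:stab}
There are $R,\delta>0$ such that
\[
 K:=\{x\ge0:\ \ip{p}{x}\le R,\ \ip{a^i}{x}\ge\delta\text{ for }i\in I_+\}
\]
contains $\mathbf 1=(1,\dots,1)$ and is mapped continuously into itself by every
cycle with $\lambda\le\lambda_*$. If $\lambda_k\le\lambda_*$ for all large $k$,
then $x^k\in K$ for all large $k$. The same $R,\delta,\lambda_*$ can be used for
all $(p,\theta)$ in a compact set.
\end{zprop}

\begin{IEEEproof}
Let $x\in\Omega$. Since $r_i\ge-1$, any part of a string multiplies each
coordinate by at least $1-\lambda\sigma\ge1/2$. So the cycle is well defined and
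continuous on $\Omega$, and every sub-iterate $y$ satisfies $y\ge x/2$.

The step of block $s$ at $y$ changes $\ip{p}{y}$ by
$\lambda\sum_{i\in B_s}(b_i-\ip{a^i}{y})$. Therefore
\[
 \ip{p}{x^+}\le(1-c_1\lambda)\ip{p}{x}+C_1\lambda,\qquad
 c_1:=\frac12\min_j\sum_i\frac{\omega_ia^i_j}{p_j},\quad
 C_1:=\sum_i\omega_ib_i .
\]
If row $i\in I_+$ is applied at $y$, coordinate $j$ of the end-point of its string
is at least $(1-\lambda\sigma)x_j+\lambda b_ia^i_jy_j/(2p_j\ip{a^i}{y})$. The
end-points of the other strings are at least $(1-\lambda\sigma)x$. Hence
\[
 \ip{a^i}{x^+}\ge(1-\lambda\sigma)\ip{a^i}{x}+c_2\lambda,\qquad
 c_2:=\min\Bigl\{\frac{\omega_ib_ia^i_j}{2p_j}:\ i\in I_+,\ a^i_j>0\Bigr\}.
\]
Take $R>C_1/c_1$ and $\delta<c_2/\sigma$ with $\mathbf 1\in K$. The two
recursions show that $K$ is invariant and, as $\sum\lambda_k=\infty$, that it is
reached. All the constants are continuous in $(p,\theta)$.
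\end{IEEEproof}

For $x\in K$ and $\lambda\le\lambda_*$ the residuals are bounded and $Z_j\ge1/2$.
By \eqref{eq:res} and \eqref{eq:G},
\begin{equation}\label{eq:grad}
 G(r(x))=-\nabla\tilde L(x)+O(\lambda).
\end{equation}
For $z\ge0$ and $x>0$ let
$D(z,x):=\sum_jp_j(z_j\log(z_j/x_j)+x_j-z_j)$. The inequality
$-\log(1+u)\le-u+u^2$, valid for $u\ge-1/2$, gives
\begin{equation}\label{eq:KL}
 D(z,x^+)-D(z,x)\le\lambda\ip{x-z}{G}+\lambda^2\sum_j\frac{z_jG_j^2}{p_j},
 \qquad G=G(r(x)).
\end{equation}

The next statement holds for every configuration and already contains the theorem
of \cite{saem}. Its proof is a standard quasi-Fej\'er argument.

\begin{zprop}\label{prop:basic}
If $\lambda_k\to0$, then $\dist(x^k,X^*)\to0$. If also $X^*$ is a single point or
$\sum\lambda_k^2<\infty$, then $x^k$ converges.
\end{zprop}

\begin{IEEEproof}
By \eqref{eq:grad}, \eqref{eq:KL} and convexity, for large $k$ and all
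$x^*\in X^*$,
\begin{equation}\label{eq:fejer}
 D(x^*,x^{k+1})\le D(x^*,x^k)
 -\lambda_k\bigl(\tilde L(x^k)-\min\tilde L\bigr)+C\lambda_k^2 .
\end{equation}
Put $V(x):=\min_{x^*\in X^*}D(x^*,x)$ and let $\varepsilon>0$. There is $\eta>0$
such that $\tilde L(x)-\min\tilde L\ge\eta$ whenever $0<x\in K$ and
$V(x)\ge\varepsilon$. Otherwise a sequence of such points would converge to some
$x^*\in X^*$, and $D(x^*,\cdot)$ would tend to zero along it.

Thus, for large $k$, $V(x^k)\ge\varepsilon$ implies
$V(x^{k+1})\le V(x^k)-\eta\lambda_k/2$, while $V(x^k)<\varepsilon$ implies
$V(x^{k+1})\le2\varepsilon$. It follows that $V(x^k)\to0$, which proves the first
claim and the case of a single point. If $\sum\lambda_k^2<\infty$, then
$D(x^*,x^k)$ converges for every $x^*\in X^*$ by \eqref{eq:fejer}. Its limit is
zero when $x^*$ is a cluster point.
\end{IEEEproof}

We call $\bar x\in K$ an \emph{equilibrium} for the stepsize $\lambda$ if
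$\bar G:=G(r(\bar x))$ satisfies $\bar G_j\le0$ and $\bar x_j\bar G_j=0$ for all
$j$. The sign condition matters, because the equations $\bar x_j\bar G_j=0$ alone
can hold at boundary points far from $X^*$.

\begin{zprop}\label{prop:eq}
An equilibrium exists for every $\lambda\in(0,\lambda_*]$, and every equilibrium
satisfies $\dist(\bar x,X^*)\le C\lambda$.
\end{zprop}

\begin{IEEEproof}
By Brouwer's theorem, $x\mapsto(1-\varepsilon)x^++\varepsilon\mathbf 1$ has a
fixed point in $K$ for each $\varepsilon\in(0,1)$. This point is positive and
satisfies $(1-\varepsilon)Z_j<1$ for all $j$. Any cluster point as
$\varepsilon\to0$ is an equilibrium.

Let $x^*$ be the point of $X^*$ nearest to an equilibrium $\bar x$, and put
$\Delta:=\|\bar x-x^*\|$. Since $\ip{\bar x-x^*}{\bar G}\ge0$, \eqref{eq:grad}
gives
\[
 C\lambda\Delta\ge\ip{\bar x-x^*}{\nabla\tilde L(\bar x)}
 \ge c\|A_+\bar x-y^*\|^2+\ip{q^*}{\bar x}.
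\]
Hoffman's bound \cite{hoffman} says that the distance to a nonempty polyhedron is
at most a constant times the violation of its constraints. By \eqref{eq:Xstar} and
the boundedness of $K$, the right-hand side is therefore at least $c\Delta^2$.
\end{IEEEproof}

We use the following facts on semialgebraic sets \cite{bcr,vdd}.
\begin{itemize}
\item Sets defined from semialgebraic sets by first-order formulas are
semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic
selection.
\item A bounded semialgebraic function of $\lambda>0$ is monotone near $0$. There
it either vanishes identically or equals $\lambda^\alpha(c_0+o(1))$ with $c_0\ne0$
and rational $\alpha\ge0$. We call $\alpha$ its \emph{order}, and give the zero
function order $\infty$.
\item A semialgebraic set with empty interior is Lebesgue-null.
\end{itemize}

The equilibrium conditions are semialgebraic, so there is a semialgebraic map
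$\lambda\mapsto\bar x(\lambda)$, $0<\lambda\le\lambda_*$, whose values are
equilibria. We call it a \emph{branch}. Along a branch we write $\bar r(\lambda)$
for the residual vector, $\bar G(\lambda):=G(\bar r)$ and
$h_j(\lambda):=H_j(\bar r)$.

\subsection{A comparison inequality}

A \emph{circuit} is a minimal set $\Gamma$ of linearly dependent columns of $A_+$.
It is the support of a vector $\xi=\xi^\Gamma\in\ker A_+$ that is unique up to a
factor, and we fix one such vector. Row $i$ \emph{meets} $\Gamma$ if $a^i_j>0$ for
some $j\in\Gamma$. Put $h_\Gamma:=\max_{j\in\Gamma}h_j$.

\begin{zdef}
Given a branch, a circuit $\Gamma$ is \emph{regular} if, for some $c>0$ and all
small $\lambda$,
\begin{equation}\label{eq:regular}
 \max_{j\in\Gamma}|\bar G_j(\lambda)|\ge c\,\lambda\,h_\Gamma(\lambda)^2 .
\end{equation}
A configuration is \emph{regular} if it has a branch for which all circuits are
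regular.
\end{zdef}

Thus, if the steps of the equilibrium cycle act on the pixels of a regular circuit
at all, then one of these pixels is pushed to zero at a rate comparable to the
second-order error, or faster. The size $h_\Gamma$ may be any power of $\lambda$,
since residuals that vanish at the ML images need not vanish on the branch.

\begin{zlem}\label{lem:circ}
For bounded $h_j\ge0$ and all $v\in\R^n$,
\[
 \sum_jh_j|v_j|\le C\|A_+v\|+C\sum_\Gamma h_\Gamma\min_{j\in\Gamma}|v_j| .
\]
\end{zlem}

\begin{IEEEproof}
An elementary vector of a subspace is a nonzero vector of minimal support. There
are finitely many up to scaling. By \cite{rock}, every vector of a subspace of
dimension $n$ is a sum of at most $n$ elementary vectors whose nonzero coordinates
have the same signs as its own. Each coordinate of a summand is then bounded in
absolute value by that of the sum.

Apply this to $(v,A_+v)$ in the graph of $A_+$. A summand $(u,A_+u)$ with
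$A_+u\ne0$ satisfies $\|u\|\le C\|A_+u\|\le C\|A_+v\|$. In any other summand, $u$
is a multiple of some $\xi^\Gamma$, so
$\|u\|\le C\min_{j\in\Gamma}|u_j|\le C\min_{j\in\Gamma}|v_j|$. Adding these
estimates proves the lemma.
\end{IEEEproof}

The next inequality compares an arbitrary point with the branch. We allow an error
$d$ in the residual equations \eqref{eq:res}, so that the inequality can later be
applied to equilibria of a different configuration.

\begin{zprop}\label{prop:compare}
Fix a branch, and let $h_{\rm irr}(\lambda)$ be the largest $h_\Gamma(\lambda)$
over the circuits that are not regular, or zero if there are none. Let $x$ range
over a compact subset of $\Omega$, and $r$ over a bounded set of vectors with
$r_i=-1$ for $i\notin I_+$. Put
\[
 v:=x-\bar x,\quad e:=r-\bar r,\quad N:=\sum_jx_j|\bar G_j|,\quad
 d:=\max_{i\in I_+}\Bigl|r_i+1-\frac{b_i}{\ip{a^i}{x\circ Y^{s(i)}(r)}}\Bigr| .
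\]
Then, for all small $\lambda$,
\begin{align}
 \ip{v}{G(r)}&\le-c\,(N+\|e\|^2)+C(\lambda^2h_{\rm irr}^2+d^2),\label{eq:c1}\\
 \|A_+v\|^2&\le C\,(N+\|e\|^2+\lambda^2h_{\rm irr}^2+d^2).\label{eq:c2}
\end{align}
\end{zprop}

\begin{IEEEproof}
Let $E:=\sum_jh_j|v_j|$. For $i\in I_+$ and $s=s(i)$, put
$u_i:=\ip{a^i}{x\circ Y^s(r)}$ and $\bar u_i:=\ip{a^i}{\bar x\circ Y^s(\bar r)}$.
Both lie in $[c,C]$ when $\lambda$ is small. We have
$Y^s_j(\bar r)=1+O(\lambda h_j)$ and $Y^s_j(r)-Y^s_j(\bar r)=O(\lambda\|e\|)$,
whence
\[
 u_i-\bar u_i=\ip{a^i}{v}+O(\lambda E+\lambda\|e\|).
\]
On the other hand, $e_i=-b_i(u_i-\bar u_i)/(u_i\bar u_i)+O(d)$. Therefore
\begin{equation}\label{eq:av}
 \ip{a^i}{v}=-\frac{u_i\bar u_i}{b_i}\,e_i+O(\lambda E+\lambda\|e\|+d),
 \qquad i\in I_+ .
\end{equation}
Take the inner product of \eqref{eq:diff}, for $\Phi=G$, with $v$. Using
\eqref{eq:av}, the boundedness of $v$, and $e_i=0$ for $i\notin I_+$, we obtain
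\[
 \ip{v}{G(r)-\bar G}\le-c\|e\|^2+C\|e\|(\lambda E+\lambda\|e\|+d).
\]
The equilibrium conditions give $\ip{v}{\bar G}=-N$. So, for small $\lambda$,
\begin{equation}\label{eq:pre}
 \ip{v}{G(r)}\le-N-c\|e\|^2+C(\lambda^2E^2+d^2).
\end{equation}

It remains to bound $E$.  Let $\Gamma$ be regular with $h_\Gamma>0$, and let $j$
attain the maximum in \eqref{eq:regular}. Then $\bar G_j\ne0$, so $\bar x_j=0$ and
$v_j=x_j$. Consequently
\[
 \lambda^2h_\Gamma^2\min_{l\in\Gamma}v_l^2\le C\lambda|\bar G_j|x_j^2
 \le C\lambda N .
\]
For a circuit that is not regular, the left-hand side is at most
$C\lambda^2h_{\rm irr}^2$. By \eqref{eq:av},
$\|A_+v\|\le C(\|e\|+\lambda E+d)$. Insert these bounds in Lemma~\ref{lem:circ}
and absorb the term $C\lambda^4E^2$ on the left. This gives
\[
 \lambda^2E^2\le C(\lambda^2\|e\|^2+\lambda N+\lambda^2h_{\rm irr}^2+d^2).
\]
Now \eqref{eq:c1} follows from \eqref{eq:pre}, and \eqref{eq:c2} from
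\eqref{eq:av}.
\end{IEEEproof}

\subsection{Convergence for regular configurations}

\begin{zprop}\label{prop:conv}
For a regular configuration there is $\bar\lambda\in(0,\lambda_*]$ such that $x^k$
converges whenever $\lambda_k$ is eventually nonincreasing with limit
$\lambda_\infty<\bar\lambda$.
\end{zprop}

\begin{IEEEproof}
Choose a branch for which all circuits are regular. Take $\bar\lambda$ so small
that the estimates below hold on $(0,\bar\lambda]$, and that each $\bar x_j$ is
monotone there and either positive or identically zero. After discarding finitely
many terms, we have $x^k\in K$ and $\lambda_{k+1}\le\lambda_k\le\bar\lambda$. Put
\[
 \bar x^k:=\bar x(\lambda_k),\quad r^k:=r(x^k),\quad
 e^k:=r^k-\bar r(\lambda_k),\quad
 \mathcal D_k:=\sum_jx^k_j|\bar G_j(\lambda_k)|+\|e^k\|^2 .
\]

\emph{Step 1: $\sum\lambda_k\mathcal D_k<\infty$.}
Proposition~\ref{prop:compare} applies with $d=h_{\rm irr}=0$. If
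$\bar x^k_j>0$, then $\bar G_j(\lambda_k)=0$, so $G_j(r^k)=O(\|e^k\|)$. Hence
\eqref{eq:KL} and \eqref{eq:c1} give, for small $\bar\lambda$,
\begin{equation}\label{eq:descent}
 D(\bar x^k,x^{k+1})\le D(\bar x^k,x^k)-c\lambda_k\mathcal D_k .
\end{equation}
There is no error term of order $\lambda_k^2$ here, but the reference point moves.
Let $R'$ bound all coordinates on $K$ and define
\[
 W(z,x):=\sum_jp_j\Bigl(x_j+z_j\log\frac{R'}{x_j}\Bigr).
\]
All its terms are nonnegative, and $W-D$ depends only on $z$. Let $\mu_k$ be the
largest of $1$ and the ratios $\bar x^{k+1}_j/\bar x^k_j$ over the nonzero
coordinates of the branch. Then \eqref{eq:descent} yields
\[
 0\le W(\bar x^{k+1},x^{k+1})\le\mu_kW(\bar x^k,x^{k+1})
 \le\mu_k\bigl(W(\bar x^k,x^k)-c\lambda_k\mathcal D_k\bigr).
\]
Each sequence $(\bar x^k_j)_k$ is monotone and bounded. The ratios of an
increasing one telescope, so $\prod_k\mu_k<\infty$. Dividing by
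$\mu_0\cdots\mu_k$ and summing proves the claim.

\emph{Step 2: $x^{k+1}-x^k\to0$ and $A_+x^k$ converges.}
The first assertion follows from Step~1 and
\[
 |x^{k+1}_j-x^k_j|=\frac{\lambda_k}{p_j}x^k_j|G_j(r^k)|
 \le C\lambda_k\bigl(\mathcal D_k+\sqrt{\mathcal D_k}\bigr).
\]
If $\lambda_\infty=0$, the second follows from Proposition~\ref{prop:basic}. If
$\lambda_\infty>0$, then $\mathcal D_k\to0$, and it follows from \eqref{eq:c2} and
the convergence of $\bar x^k$.

\emph{Step 3: motion along a circuit.}
For a circuit $\Gamma$ with vector $\xi$, let
$U_\Gamma(x):=\sum_{j\in\Gamma}\xi_jp_j\log x_j$. Then
\[
 U_\Gamma(x^{k+1})-U_\Gamma(x^k)=\lambda_k\sum_j\xi_j\varphi_j(r^k).
\]
Apply \eqref{eq:diff} with $\Phi=\varphi$. The linear term
$\sum_i\omega_ie^k_i\ip{a^i}{\xi}$ vanishes, because $A_+\xi=0$ and $e^k_i=0$ for
$i\notin I_+$. Moreover $|\varphi_j(\bar r)|\le2|\bar G_j|$ and
$\lambda h_\Gamma\|e\|\le\lambda^2h_\Gamma^2+\|e\|^2$. By \eqref{eq:regular},
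\begin{equation}\label{eq:U}
 |U_\Gamma(x^{k+1})-U_\Gamma(x^k)|
 \le C\lambda_k\Bigl(\max_{j\in\Gamma}|\bar G_j(\lambda_k)|+\|e^k\|^2\Bigr)
 \le\frac{C\lambda_k\mathcal D_k}{\min_{j\in\Gamma}x^k_j}.
\end{equation}

\emph{Step 4: there is only one cluster point.}
Let $x'$ be a cluster point whose support $J$ is maximal under inclusion, and
suppose there is another cluster point. Choose $\varepsilon>0$ smaller than the
distance between the two and smaller than $\frac12\min_{j\in J}x'_j$. There are
indices $k_\nu<l_\nu$, with $k_\nu\to\infty$ and $x^{k_\nu}\to x'$, such that
$l_\nu$ is the first index after $k_\nu$ with $\|x^{l_\nu}-x'\|\ge\varepsilon$. By
Step~2 we may assume that $x^{l_\nu}\to x''$, where $\|x''-x'\|=\varepsilon$ and
$A_+x''=A_+x'$. The support of $x''$ contains $J$, so it equals $J$.

For $k_\nu\le k<l_\nu$ and $j\in J$ we have $x^k_j\ge\varepsilon$. Summing
\eqref{eq:U} over these $k$ and using Step~1, we find
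$U_\Gamma(x'')=U_\Gamma(x')$ for every circuit $\Gamma\subset J$. The vector
$x''-x'$ lies in $\ker A_+$ and is supported in $J$, so it is a linear combination
of the corresponding $\xi^\Gamma$. Therefore
\[
 \sum_{j\in J}p_j(x''_j-x'_j)(\log x''_j-\log x'_j)=0 .
\]
This forces $x''=x'$, a contradiction.
\end{IEEEproof}

\subsection{Regularity is generic}

For a circuit $\Gamma$ with vector $\xi$, put
$\kappa_\Gamma:=\sum_{i\notin I_+}\omega_i\ip{a^i}{\xi}$. Since $\bar r_i=-1$ for
$i\notin I_+$, formula \eqref{eq:phi} gives
\begin{equation}\label{eq:psi}
 \sum_{j\in\Gamma}\xi_j\varphi_j(\bar r)
 =-\kappa_\Gamma-\frac\lambda2\sum_{j\in\Gamma}\frac{\xi_j}{p_j}Q(g_j(\bar r))
 +O(\lambda^2h_\Gamma^3).
\end{equation}
The absolute value of the left-hand side is at most
$C\max_{j\in\Gamma}|\bar G_j|$. We first let the matrix vary.

\begin{zprop}\label{prop:matrix}
Fix the weights $\omega_i$ and the positions of the positive entries of $A$. For
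almost every choice of these entries, the configuration is regular for all $b$ and
all $p$.
\end{zprop}

\begin{IEEEproof}
There are finitely many possible sets $I_+$, so we may fix one. If
$\kappa_\Gamma\ne0$, then $\Gamma$ is regular by \eqref{eq:psi}. It is also
regular if the rows meeting $\Gamma$, restricted to the columns in $\Gamma$, are
linearly independent. Indeed, let $\rho$ be the largest $|\bar r_i|$ over those
rows. Then $h_\Gamma\le C\rho$, and \eqref{eq:G} gives
$\max_{j\in\Gamma}|\bar G_j|\ge c\rho-C\lambda\rho^2\ge c'h_\Gamma$ for small
$\lambda$, with $c'>0$. We show that one of these two conditions holds almost
everywhere.

If the positive entries of a square submatrix contain a perfect matching of rows
and columns, its determinant is a nonzero polynomial in those entries
\cite{edmonds}. Discard the zero sets of all these polynomials. The columns of a
circuit $\Gamma$ then cannot be matched to distinct rows of $A_+$. By Hall's
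theorem, some subset of $\Gamma$ meets fewer rows of $A_+$ than it has elements.
That subset is dependent, so it is $\Gamma$. Since $\Gamma$ has rank $|\Gamma|-1$,
exactly $|\Gamma|-1$ rows of $A_+$ meet it, and their restrictions are
independent.

If no other row meets $\Gamma$, the second condition holds. Otherwise, for fixed
$A_+$, the number $\kappa_\Gamma$ is a nonzero linear function of the positive
entries in the remaining rows. By Fubini's theorem it is nonzero almost
everywhere.
\end{IEEEproof}

We now keep $A$ and $b$ arbitrary and vary only the parameters of the algorithm.

\begin{zprop}\label{prop:generic}
Fix $A$, $b$, the blocks, the strings and the weights.
\begin{enumerate}
\item[(i)] If $T=1$, the configuration is regular for almost every $p$.
\item[(ii)] For any $T$, if the blocks are single rows and the rows are split, the
configuration is regular for almost every $(p,\theta)$.
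\end{enumerate}
\end{zprop}

\begin{IEEEproof}
Let $\pi$ stand for $p$ in (i) and for $(p,\theta)$ in (ii). It suffices to let
$\pi$ range over an open box whose closure is a compact subset of the parameter
domain. By Propositions~\ref{prop:stab} and~\ref{prop:eq}, we can select
equilibria $\bar x(\lambda,\pi)$ that are jointly semialgebraic. The circuits and
their vectors do not depend on $\pi$.

Classify the parameters $\pi$ by the orders in $\lambda$ of all the functions
$\bar r_i$, $g^s_j(\bar r)$ and $\bar G_j$. There are countably many classes, each
is semialgebraic, and the class determines which circuits are regular. It is
therefore enough to derive a contradiction from the existence of a nonempty open
set $P$ on which all orders are constant and some circuit is not regular.

Among the circuits that are not regular, choose $\Gamma$ so that the order
$\alpha$ of $h_\Gamma$ is smallest. Then $\alpha<\infty$, and at each $\pi\in P$,
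\[
 h_{\rm irr}=O(\lambda^\alpha),\qquad
 \max_{j\in\Gamma}|\bar G_j|=o(\lambda^{1+2\alpha}).
\]
For $j\in\Gamma$ let
$\gamma_j(\pi):=\lim_{\lambda\to0}\lambda^{-\alpha}g_j(\bar r)$. At least one of
these vectors is nonzero. Letting $\lambda\to0$ in \eqref{eq:psi} gives
$\kappa_\Gamma=0$. Dividing \eqref{eq:psi} by $\lambda^{1+2\alpha}$ then gives
\begin{equation}\label{eq:identity}
 \sum_{j\in\Gamma}\frac{\xi_j}{p_j}\,Q(\gamma_j(\pi))=0
 \qquad\text{for all }\pi\in P .
\end{equation}
We shall change one parameter in a way that alters this sum but preserves the
leading terms of the residuals.

Fix $\pi,\hat\pi\in P$. Denote by $\hat x$, $\hat r$ and $\hat G$ the equilibrium
for $\hat\pi$, its residual vector, and its value of $G$ computed with $\hat\pi$.
Symbols without a hat refer to $\pi$. Suppose that $r=r(\lambda)$ is a vector with
$r_i=-1$ for $i\notin I_+$ and
\begin{equation}\label{eq:close}
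 r-\hat r=O(\lambda^{1+\alpha}),\qquad d=O(\lambda^{1+\alpha}),\qquad
 G(r)-\hat G=O(\lambda^{1+2\alpha}),
\end{equation}
where $d$ is the error of the pair $(\hat x,r)$ in
Proposition~\ref{prop:compare}. Since $\hat x$ is an equilibrium,
$\ip{\hat x-\bar x}{\hat G}=-\ip{\bar x}{\hat G}\ge0$. Thus \eqref{eq:c1} yields
\[
 -C\lambda^{1+2\alpha}\le\ip{\hat x-\bar x}{G(r)}
 \le-c\|r-\bar r\|^2+C\lambda^{2+2\alpha},
\]
and consequently
\begin{equation}\label{eq:same}
 \hat r-\bar r=O(\lambda^{\alpha+1/2})=o(\lambda^\alpha).
\end{equation}

\emph{Case} (i). Choose $l\in\Gamma$ with $\gamma_l(\pi)\ne0$, and let $\hat p$
differ from $p$ in coordinate $l$ only. Take $r:=\hat r$. The orders are constant
on $P$, so $H_l(r)=O(\lambda^\alpha)$. Replacing $\hat p$ by $p$ changes
$Y^s_j(r)$ and $G_j(r)$ only for $j=l$. The changes are $O(\lambda^{1+\alpha})$
and, by \eqref{eq:G}, $O(\lambda^{1+2\alpha})$, respectively. So
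\eqref{eq:close} holds.

By \eqref{eq:same}, $\gamma_j(\hat\pi)=\gamma_j(\pi)$ for all $j\in\Gamma$.
Subtracting the two instances of \eqref{eq:identity} gives
\[
 \xi_l\Bigl(\frac1{p_l}-\frac1{\hat p_l}\Bigr)Q(\gamma_l(\pi))=0 .
\]
This is impossible, since $Q$ is positive definite for $T=1$.

\emph{Case} (ii). Here $a^i$ denotes an unsplit row, with parts $i'$ and $i''$.
The step $i'$ multiplies each coordinate by $1+O(\lambda|r_{i'}|)$. Hence the
residuals of any cycle satisfy
\begin{equation}\label{eq:halves}
 r_{i''}-r_{i'}=O(\lambda|r_{i'}|).
\end{equation}
For each row meeting $\Gamma$, it follows that $\lambda^{-\alpha}\bar r_{i'}$ and
$\lambda^{-\alpha}\bar r_{i''}$ have the same finite limit $\rho_i(\pi)$. Set
$\rho_i:=0$ for the other rows. For $j\in\Gamma$, the two entries of $\gamma_j$
that belong to row $i$ are $\theta_ia^i_j\rho_i$ and $(1-\theta_i)a^i_j\rho_i$. If
$Q^0$ is the quadratic form of the unsplit strings, then
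\begin{equation}\label{eq:Qsplit}
 Q(\gamma_j)=Q^0\bigl((a^i_j\rho_i)_i\bigr)
 -2\sum_i\omega_i\theta_i(1-\theta_i)(a^i_j\rho_i)^2 .
\end{equation}

Choose a row $l$ with $\rho_l\ne0$. The same row works throughout $P$, and it
meets $\Gamma$. We may therefore choose $\pi\in P$ with
$\sum_j\xi_j(a^l_j)^2/p_j\ne0$. Let $\hat\pi\in P$ differ from $\pi$ in $\theta_l$
only, with $\hat\theta_l(1-\hat\theta_l)\ne\theta_l(1-\theta_l)$.

Obtain $r$ from $\hat r$ by replacing both entries $l'$ and $l''$ by
$\hat\theta_l\hat r_{l'}+(1-\hat\theta_l)\hat r_{l''}$. These entries are
$O(\lambda^\alpha)$, and $r-\hat r=O(\lambda^{1+\alpha})$ by \eqref{eq:halves}.
For each pixel, compare the factors contributed by row $l$ under $(\pi,r)$ and
under $(\hat\pi,\hat r)$. The factors of the step $l'$ alone differ by
$O(\lambda^{1+\alpha})$. The products of the factors of $l'$ and $l''$ have the
same term linear in the residuals, so they differ by $O(\lambda^{2+2\alpha})$. All
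other factors coincide and are bounded. This proves \eqref{eq:close}.

By \eqref{eq:same}, $\rho(\hat\pi)=\rho(\pi)$. Subtracting the two instances of
\eqref{eq:identity} and using \eqref{eq:Qsplit}, we obtain
\[
 \omega_l\rho_l^2\bigl[\hat\theta_l(1-\hat\theta_l)-\theta_l(1-\theta_l)\bigr]
 \sum_j\frac{\xi_j(a^l_j)^2}{p_j}=0 .
\]
Every factor is nonzero, which is the desired contradiction.
\end{IEEEproof}

\subsection{The main result}

\begin{zthm}\label{thm:main}
Assume one of the following.
\begin{enumerate}
\item[(a)] The function $\tilde L$ is strictly convex.
\item[(b)] Each row is used once per cycle, and $A$ lies outside a null subset of
the nonnegative matrices with a given zero pattern. The null set depends only on
the pattern and on the $\omega_i$. The data $b$ and the scaling $p$ are arbitrary.
\item[(c)] There is one string, $A$, $b$ and the blocks are arbitrary, and $p$
lies outside a null subset of $(0,\infty)^n$ depending on them.
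\item[(d)] The blocks are single rows and the rows are split. The matrix, data,
strings and weights are arbitrary, and $(p,\theta)$ lies outside a null subset of
$(0,\infty)^n\times(0,1)^m$ depending on them.
\end{enumerate}
Then there are $\bar\lambda>0$ and $C$, depending only on the configuration, with
the following property. Let $x^0>0$, and let the stepsizes satisfy
\eqref{eq:steps} and be eventually nonincreasing, with limit
$\lambda_\infty<\bar\lambda$. Then the iterates of Algorithm~\ref{alg} converge to
a point $x^\infty$ with
\[
 \dist(x^\infty,X^*)\le C\lambda_\infty .
\]
In particular, if $\lambda_k\to0$, they converge to a maximum likelihood image. If
$\lambda_\infty>0$, the sub-iterates at each position of each string converge as
well.
\end{zthm}

\begin{IEEEproof}
In case (a) there are no circuits, so the configuration is regular. In the other
cases it is regular by Propositions~\ref{prop:matrix} and~\ref{prop:generic}.
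Proposition~\ref{prop:conv} gives convergence. If $\lambda_\infty=0$, the limit
lies in $X^*$ by Proposition~\ref{prop:basic}.

Let $\lambda_\infty>0$. By continuity the sub-iterates converge, and the ratios
$x^{k+1}_j/x^k_j$ tend to the factors $Z_j$ of the cycle with stepsize
$\lambda_\infty$ at $x^\infty$. Since $x^k_j$ is positive and bounded, $Z_j\le1$,
with equality if $x^\infty_j>0$. Thus $x^\infty$ is an equilibrium, and
Proposition~\ref{prop:eq} gives the bound.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\paragraph{The stepsize conditions}
Take one pixel, $p_1=1$, two rows equal to $1$, data $b=(1,3)$ and a single string
of single-row blocks. Then
\[
 x^{k+1}-2=(1-\lambda_k)^2(x^k-2)+\lambda_k^2 .
\]
If $x^0>2$ and $0<\lambda_k<1$, convergence to the ML value $2$ forces both
$\lambda_k\to0$ and $\sum\lambda_k=\infty$. Among nonincreasing sequences,
Theorem~\ref{thm:main} therefore reaches an ML image under the weakest possible
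conditions on the decay of the stepsizes.

\paragraph{Nonuniqueness for generic matrices}
Take the rows $(1,0,0)$, $(1,0,0)$ and $(1,1,1)$, equal weights, and $b=(1,3,5)$.
The data are inconsistent and $X^*=\{x\ge0: x_1=2,\ x_2+x_3=3\}$ is a segment.
Both features persist when the positive entries and the data are perturbed. So case
(b) does not reduce to uniqueness of the ML image.

\paragraph{An explicit test}
Let $r^*_i:=b_i/\ip{a^i}{x^*}-1$ for $x^*\in X^*$. This vector does not depend on
$p$, and $\bar r(\lambda)\to r^*$ by Proposition~\ref{prop:eq}. By \eqref{eq:psi},
a configuration is regular if every circuit satisfies
\[
 \kappa_\Gamma\ne0\qquad\text{or}\qquad
 \sum_{j\in\Gamma}\frac{\xi_j}{p_j}Q(g_j(r^*))\ne0 .
\]
If $Q(g_j(r^*))\ne0$ for every pixel, the conclusion of Theorem~\ref{thm:main}
thus holds for almost every $p$, with any number of strings and without splitting.

For instance, consider RAMLA on the row and column sums of a $2\times2$ image,
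with positive data whose two totals differ. The only circuit has
$\xi=(1,-1,-1,1)$, and $r^*=(\rho,\rho,-\rho,-\rho)$ with $\rho\ne0$. The test
becomes $1/p_1+1/p_4\ne1/p_2+1/p_3$. It gives no information for a uniform
scaling, so symmetric choices of $p$ should not be presumed generic.

\section{Conclusions}\label{sec:concl}

Outside a null set of parameters, SAEM converges without strict convexity and
without any summability condition on powers of the stepsizes. The same argument
gives limit cycles for small constant stepsizes. For RAMLA and block-RAMLA the
result covers every matrix and all data, at the price of a generic scaling.

The theorem has three limitations. It requires eventually nonincreasing stepsizes,
and for other sequences, as for the exceptional parameters, we have proved only
Proposition~\ref{prop:basic}. The bound $\bar\lambda$ is not explicit, although it
plays no role when $\lambda_k\to0$. Finally, with several strings the form $Q$ can
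be indefinite, which is why case (d) uses split rows. We do not know whether a
generic scaling alone suffices there for every matrix and all data.

\end{document}
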